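# The Optimal Trade-off Between Regret and Pull-Count Variance in Sharpe Ratio Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stable the pull counts of a bandit policy can be when its objective is the Sharpe ratio (SR) of the collected rewards. Shah, Khurshid and Ghatak base their analysis of SR Thompson sampling on the claim that every pull count has variance at most $n/2$. We show that every policy with sublinear regret violates this claim, and we determine what is attainable instead. Let $B$ be a budget on the regret averaged over a continuous prior. For $n^{1/3}\ll B\ll n$, the smallest averaged pull-count variance is of order $n^2/B$. More generally, we find the optimal order of every $L^r$ norm of the standard deviation, including its worst case. For two arms and $\sqrt n\ll B\ll n$ we obtain the exact constant, an explicit integral over the instances with equal SRs. The policies attaining these bounds also have logarithmic regret at each instance with a unique optimal arm. Exact posterior sampling lies on the frontier, with averaged variance of order $n^{3/2}$.

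## I. Introduction

In a multi-armed bandit with the SR objective, a policy is judged by the mean of its rewards divided by a regularized measure of their variability. Alternating between arms with different means adds variability, even when those arms have the same SR. The regret therefore depends on the distribution of the pull counts $s_{i,n}$, and not only on their expectations.

Shah, Khurshid and Ghatak [1] propose the algorithm SRTS and state an $O(\log n)$ regret bound. They handle the pull counts through their Lemma 1, which asserts $\mathbb V[s_{i,n}]\le n/2$ for all policies. Its proof applies the Efron–Stein inequality to the actions, which need not be independent. Indeed, a policy that tosses a coin and then keeps to one of two arms has variance $n^2/4$. One might still hope that the bound holds for good policies, or that a better policy could improve on it.

This paper determines the smallest pull-count variance compatible with a given regret. As the instance crosses a tie between two arms, a learning policy must move its allocation from one arm to the other. An abrupt move makes the allocation sensitive to noise. A gradual move mixes the two arms, which the SR penalizes. We compute the best compromise.

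### A. Related Literature

*1) Risk-aware bandits.* Sani et al. [2] identified the cost of mixing tied arms under the mean-variance objective, and Vakili and Zhao [3] proved that its minimax regret has order $n^{2/3}$. Cassel et al. [4] treat general functionals of the empirical reward distribution, and we use their notion of pseudo-regret. Chang [5] obtains the optimal logarithmic constant for continuous risk functionals, with regret defined as a sum of gaps. These works do not optimize the pull-count variance.

*2) Variability of allocations.* The closest work is by Chen and Lu [6]. For risk-neutral bandits with sublinear worst-case regret, they show that this regret times the worst-case standard deviation of the pull counts is $\Omega(n^{3/2})$. They match this up to logarithmic factors, and Wang et al. [7] study the trade-off further. Fan and Glynn [8] and Panda and Agrawal [9] study regret tails at a fixed instance. Hu et al. [10] prove a Cramér–Rao bound for designs that approach a smooth target allocation, which entails linear regret. To our knowledge, no exact constant was known for a trade-off between sublinear regret and pull-count variance.

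*3) Methods.* Our sharp lower bound combines the information inequality of [10] with the Modica–Mortola argument for phase transitions [11]. Integrals over tied instances appear in [12], [13], and bonuses involving $\log(n/s)$ go back to [12]. Analyzing an index policy around the allocation that equalizes its indices follows [14], [15].

### B. Contributions

- **The frontier for $K$ arms.** Under an averaged regret budget $B$, the smallest $L^r$ norm of the pull-count standard deviation has order
$$
\Psi_{n,r}(B)=\begin{cases} n\,B^{-1/r}, & B\le\sqrt n,\\ \sqrt n\,(n/B)^{1-1/r}, & B\ge \sqrt n,\end{cases}
$$
for all $1\le r\le\infty$ and $Cn^{1/3}\le B\le cn$.
- **The exact constant for two arms.** For $\sqrt n\ll B\ll n$, the optimum is $(\Sigma_r+o(1))\Psi_{n,r}(B)$, with $\Sigma_r$ given in (4).
- **Limits on the bound of [1].** Logarithmic regret is compatible with any uniform variance bound that grows faster than $n$, and with no bound of order $n$. Uniformly sublinear regret forces variance $(1/4-o(1))n^2$ at some instance.
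- **Thompson sampling.** Exact posterior sampling is order-optimal at $B\asymp\sqrt n$ for every $r\ge2$.

## II. Problem Formulation

### A. The Environment and the Objective

Fix $K\ge2$ and $L_0,\rho>0$. Arm $i$ yields independent $\mathcal N(\mu_i,\sigma_i^2)$ rewards with $\mu_i>0$, and $\nu$ denotes the instance. Put
$$
D_i=L_0+\rho\sigma_i^2,\qquad \xi_i=\mu_i/D_i,\qquad \Delta_i=\xi_*-\xi_i,\qquad \Lambda_{ij}=\mu_i-\mu_j,
$$
where $*$ is an arm with the largest $\xi_i$. Let $\Delta=\min_{i\ne *}\Delta_i$.

A policy may randomize and may know the horizon $n$. Let $s_{i,t}$ be the number of pulls of arm $i$ up to time $t$, and let $p_i=s_{i,n}/n$. Let $\bar\mu_n$ and $\bar\sigma_n^2$ be the empirical mean and variance of all $n$ rewards. As in [1], the regret is
$$
R_n(\nu)=n\Big(\xi_*-\mathbb E_\nu\frac{\bar\mu_n}{L_0+\rho\bar\sigma_n^2}\Big).
$$

### B. Coordinates and the Prior

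We parametrize arm $i$ by $\xi_i$ and $\eta_i=L_0\log\sigma_i^2+\rho(\sigma_i^2+\mu_i^2)$. This is a diffeomorphism from $(0,\infty)^2$ onto $(0,\infty)\times\mathbb R$.

With $\eta$ fixed, $d\sigma^2=-2\rho\xi\sigma^2d\mu$ and $d\xi=(1+2\rho^2\xi^2\sigma^2)d\mu/D$. Hence one reward carries Fisher information $1/w_i$ about $\xi_i$, where
$$
w_i=(\sigma_i^2+2\rho^2\xi_i^2\sigma_i^4)/D_i^2 .
$$
By the delta method, $w_i$ is also the asymptotic variance of the empirical SR of arm $i$.

**Assumption 1.** The prior has a continuous, compactly supported density $q$ in these coordinates, and $q$ is positive at some instance with two optimal arms.

The support may be chosen within $\{\min_i\sigma_i^2>L_0\}$, as [1] requires. Fix a compact rectangle $\Theta\subset(0,\infty)^2$ whose interior contains every $(\mu_i,\sigma_i^2)$ occurring in the support. Under $q$, each difference $\xi_i-\xi_j$ with $i\neq j$ has a bounded density, and hence so does $\Delta$.

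### C. Averaged Regret and Pull-Count Variance

Define
$$
\mathcal B_n=\int R_n(\nu)q(\nu)\,d\nu,\qquad S_n(\nu)=\max_i\mathbb V_\nu[s_{i,n}]^{1/2}.
$$
Write $\|S_n\|_r$ for the norm in $L^r(q)$, and put $\theta=1-1/r$. Thus $\|S_n\|_2^2$ is the averaged variance, and $\|S_n\|_\infty^2$ is the largest variance on the support.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $B$ or the instance in the support.

## III. Regret Decomposition

For an allocation $\mathbf p$, let $V(\mathbf p)=\sum_{i<j}p_ip_j\Lambda_{ij}^2$ and
$$
g_\nu(\mathbf p)=\frac{\sum_ip_iD_i\Delta_i+\rho\xi_*V(\mathbf p)}{\sum_ip_iD_i+\rho V(\mathbf p)}. \tag{1}
$$
This is $\xi_*$ minus the SR of the mixture with weights $\mathbf p$. It is Lipschitz in $(\nu,\mathbf p)$ for $\nu\in\Theta^K$, and for every arm $j$,
$$
c\Delta(1-p_*)\le g_\nu(\mathbf p)\le \Delta_j+C(1-p_j). \tag{2}
$$
Let $\tilde R_n=n\,\mathbb E_\nu g_\nu(\mathbf p)$ be the pseudo-regret, and let $\tilde{\mathcal B}_n=\int\tilde R_n\,q$.

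**Theorem 1.** Every policy satisfies
$$
|R_n-\tilde R_n|\le C+Cn^{11/20}\,\mathbb E_\nu[1-p_*],\qquad
|\mathcal B_n-\tilde{\mathcal B}_n|\le Cn^{-1/20}\tilde{\mathcal B}_n+Cn^{3/20}. \tag{3}
$$

The proof, in Appendix A, needs no bound on the pull-count variance.

For $K=2$, write $g_\nu(p)=g_\nu(p,1-p)$. Let $T=\{\xi_1=\xi_2\}$ carry the measure $d\xi\,d\eta_1d\eta_2$. The constant in our results is
$$
\Sigma_r=\int_Tq(\nu)\int_0^1g_\nu(p)^{\theta}\,\kappa_\nu(p)\,dp\,d\nu,\qquad
\kappa_\nu(p)=\sqrt{\frac{w_1}{p}+\frac{w_2}{1-p}}, \tag{4}
$$
with $g^0=1$. It is finite and positive.

**Remark 1.** On $T$, the numerator of (1) is $\rho\xi_*\Lambda_{12}^2p(1-p)$. For $r>1$, the constant $\Sigma_r$ thus comes from the cross-arm variance and would vanish at $\rho=0$.

## IV. Algorithms for Gaussian Arms

Project the sample mean and variance of the first $s$ rewards of arm $i$ onto $\Theta$, and let $\hat\xi_{i,s}$ be the resulting SR. Let $\hat\nu$ collect the current projected estimates of all arms. Below, $a$ is a sufficiently large constant.

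### A. Smooth Allocation

Choose $\lambda\in[e,\sqrt n]$ and put $\omega=\lambda/\sqrt n$. Choose positive continuous shape functions $\phi_i(p,\nu)$ on $[0,1]\times\Theta^K$, Lipschitz in $\nu$ uniformly in $p$. For $K>2$ we always take $\phi_i\equiv1$. Define
$$
\beta(s)=\sqrt{\frac{a\log(\lambda n/s)}{s}},\qquad f_i(p,\nu)=\int_p^1\frac{\phi_i(x,\nu)}{\sqrt x}\,dx .
$$

> **Algorithm 1 (Sharpe Ratio Smooth Allocation, SRSA).** Pull each arm once. Afterwards, with current counts $s_i$, pull an arm maximizing $\hat\xi_{i,s_i}+\beta(s_i)+\omega f_i(s_i/n,\hat\nu)$.

The term $\beta$ provides exploration. The last term spreads the change of allocation over gaps of order $\omega$. For the exact constant, we fix $\delta>0$ and use
$$
\gamma_\nu(p)=(g_\nu(p)+\delta)^{1/r},\qquad
\phi_1(p,\nu)=\phi_2(1-p,\nu)=\frac{\sqrt{(1-p)w_1+pw_2}}{(\sqrt p+\sqrt{1-p})\,\gamma_\nu(p)}. \tag{5}
$$
With this choice, $F_\nu(p)=f_2(1-p,\nu)-f_1(p,\nu)$ has derivative $\kappa_\nu/\gamma_\nu$.

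### B. Elimination

For budgets up to order $\sqrt n$ we use a version of successive elimination [16].

> **Algorithm 2.** Fix a power of two $M\in[n^{2/3},n/K]$. For $s=1,2,4,\dots,M$, bring each active arm to $s$ pulls. Discard those whose estimate is more than $\sqrt{a\log(M/s)/s}$ below the best active estimate. At $s=M$, keep one leader. Once a single arm remains, play it to the end.

## V. Upper Bounds

**Theorem 2.**

(a) For large $n$ and $Cn^{1/3}\le B\le n$, one of the two algorithms has $\mathcal B_n\le B$ and $\|S_n\|_r\le C\Psi_{n,r}(B)$ for all $r\in[1,\infty]$.

(b) Let $K=2$, $r\in[1,\infty]$, $\varepsilon>0$ and $\sqrt n\ll B_n\ll n$. With suitable parameters, SRSA satisfies, for large $n$,
$$
\mathcal B_n\le B_n,\qquad \|S_n\|_r\le(\Sigma_r+\varepsilon)\sqrt n\,(n/B_n)^{\theta}.
$$

(c) If the budget is $o(n)$, these policies have $R_n(\nu)\le C\Delta^{-2}\log n$ for $n\ge n_0(\nu)$, at every instance in the support with $\Delta>0$.

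### A. Proof Sketch of Theorem 2

When $\xi_1-\xi_2=\omega x$, SRSA settles near the allocation $p$ that solves $F_\nu(p)=x$. The estimated gap has standard deviation about $\kappa_\nu(p)/\sqrt n$. Dividing by the slope $\omega F_\nu'(p)/n$ gives $S_n\approx\gamma_\nu(p)\sqrt n/\omega$. Integrating over $x$ and $T$ yields (b). Appendix B contains the full proof.

## VI. Lower Bounds

For any policy, put $m(\nu)=\mathbb E_\nu p_1$ and $u(\nu)=n\,\mathbb E_\nu[p_1(1-p_1)]$. Then
$$
\frac un+\frac{\mathbb V_\nu[s_{1,n}]}{n^2}=m(1-m). \tag{6}
$$
Write $\partial_i=\partial/\partial\xi_i$. The next lemma limits how fast $m$ can change.

**Lemma 1.** The function $m$ is smooth. For all real $a_1,a_2$,
$$
|a_1\partial_1m+a_2\partial_2m|\le\frac{S_n}{\sqrt n}\Big(\frac{a_1^2\,\mathbb Ep_1}{w_1}+\frac{a_2^2\,\mathbb Ep_2}{w_2}\Big)^{1/2}. \tag{7}
$$
Moreover,
$$
|\partial_1m|\le\sqrt{2u/w_1}. \tag{8}
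$$

Inequality (7) is the Cramér–Rao bound. Inequality (8) says that a sharp change of allocation requires mixing, however many rewards the policy observes.

**Theorem 3.**

(a) For large $n$ and $n^{1/4}\le B\le cn$, every policy with $\mathcal B_n\le B$ has $\|S_n\|_r\ge c\Psi_{n,r}(B)$ for all $r\in[1,\infty]$.

(b) Let $K=2$, $r\in[1,\infty]$ and $\sqrt n\ll B_n\ll n$. Every sequence of policies with $\mathcal B_n\le B_n$ satisfies
$$
\|S_n\|_r\ge(\Sigma_r-o(1))\sqrt n\,(n/B_n)^\theta .
$$

Both bounds apply to policies that know $n$ and $q$.

### A. Proof Sketch of Theorem 3

Sublinear regret forces $m$ to pass from near $0$ to near $1$ across a tie. By (6), either $u$ or the variance is large during this passage. Inequality (7) handles the first case and (8) handles the second. For the exact constant, we apply (7) in a direction that depends on $m$ and integrate by parts. Appendix C contains the full proofs for this section.

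**Corollary 1.**

(a) If $R_n(\nu)=o(n)$ at every instance in the support with $\Delta>0$, then $\|S_n\|_2^2/n\to\infty$.

(b) If $v_n/n\to\infty$, some sequence of policies has logarithmic regret at all these instances and $\|S_n\|_\infty^2\le v_n$ for large $n$.

(c) If $R_n=o(n)$ uniformly on the support, then $\|S_n\|_\infty^2=(1/4-o(1))n^2$.

By (a), the variance bound and the logarithmic regret stated in [1] cannot both hold for SRTS or for any other policy. Part (c) separates the SR objective from the risk-neutral one, where worst-case regret and worst-case standard deviation can both be sublinear [6].

## VII. Comparing the Upper and Lower Bounds

For two arms and $\sqrt n\ll B_n\ll n$, Theorems 2 and 3 match exactly. In particular,
$$
\inf_{\mathcal B_n\le B_n}\int\mathbb V_\nu[s_{1,n}]\,q(\nu)\,d\nu\sim\frac{\Sigma_2^2\,n^2}{B_n},\qquad
\inf_{\mathcal B_n\le B_n}\max_\nu\mathbb V_\nu[s_{1,n}]\sim\frac{\Sigma_\infty^2\,n^3}{B_n^2}.
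$$
At $r=1$ the optimum is asymptotic to $\Sigma_1\sqrt n$ throughout this range. The $\sqrt n$ scale claimed in [1] is therefore attainable for the averaged standard deviation, and for no higher norm.

The next result locates Thompson sampling on the frontier. It concerns the policy that draws an instance from the exact posterior under $q$ and plays its best arm. SRTS uses a different sampling law, and we claim only the lower bounds for it.

**Proposition 1.** Exact posterior sampling has $\mathcal B_n\le C\sqrt n$ and $\|S_n\|_r\asymp n^{1-1/(2r)}$ for $2\le r\le\infty$. Its averaged pull-count variance is of order $n^{3/2}$.

The proof is in Appendix D.

## VIII. Conclusion

We determined the order of the smallest pull-count variability under a regret budget in Gaussian SR bandits. For two arms and $\sqrt n\ll B\ll n$, we also determined its exact constant. The constants for smaller budgets and for more than two arms remain open. Our two algorithms use the horizon and a compact parameter range, and we have not shown that these can be dispensed with.

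## Appendix A: Proof of Theorem 1

Let $H(x,y)=x/(L_0+\rho(y-x^2))$ on the convex set $\{y\ge x^2\}$. Let $\pi(t)$ and $X_t$ be the arm and the reward at time $t$. Put
$$
z_i=(\mu_i,\mu_i^2+\sigma_i^2),\qquad z=\sum_ip_iz_i,\qquad W=\sum_{t\le n}\big((X_t,X_t^2)-z_{\pi(t)}\big).
$$
The SR of the collected rewards is $H(z+W/n)$, and $\xi_*-H(z)=g_\nu(\mathbf p)$.

The summands of $W$ are martingale differences with bounded moments of every order. Hence $\mathbb EW=0$, and Burkholder's inequality gives $\mathbb E|W|^k\le C_kn^{k/2}$. The Hessian of $H$ has norm at most $C(1+|x|^3)$. Taylor's formula therefore gives
$$
|R_n-\tilde R_n|\le C+\big|\mathbb E[(\nabla H(z)-\nabla H(z_*))\cdot W]\big|\le C+C\,\mathbb E[(1-p_*)|W|].
$$
Since $\mathbb E[|W|;|W|>n^{11/20}]\le n^{-11/2}\mathbb E|W|^{11}\le C$, the first bound follows.

Where $\Delta\ge n^{-2/5}$, (2) gives $n^{11/20}\mathbb E[1-p_*]\le Cn^{-1/20}\tilde R_n$. The remaining instances have prior mass at most $Cn^{-2/5}$. This proves the second bound. ∎

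## Appendix B: Proof of Theorem 2

Draw the reward sequence of each arm in advance. Let $e_i(s)$ be the Euclidean error of the projected estimate of $(\mu_i,\sigma_i^2)$ after $s$ rewards. Apply the maximal Chernoff inequality to the sums of $X-\mu_i$ and of $(X-\mu_i)^2-\sigma_i^2$. It gives
$$
\mathbb P\Big(\max_{t/2<s\le t}e_i(s)\ge x\Big)\le Ce^{-ctx^2}\qquad(t\ge1,\ x\ge0). \tag{9}
$$
The exponent is quadratic for all $x$ because $e_i$ is bounded. Also $|\hat\xi_{i,s}-\xi_i|\le Ce_i(s)$.

### A. Comparing Two Indices

For SRSA, put $b_i(s)=\beta(s)+\omega f_i(s/n,\nu)$ on $(0,n]$. This function is continuous and strictly decreasing, and it diverges at $0$. So there are unique positive reals $n_1,\dots,n_K$, with sum $n$, such that $\xi_i+b_i(n_i)$ does not depend on $i$. For $0<s\le t\le n$,
$$
\beta(s)-\beta(t)\ge\beta(s)\big(1-\sqrt{s/t}\big),\qquad \sqrt s\,\beta(s)\ge\sqrt{a\log\lambda},\qquad -b_i'(s)\ge\frac{c\lambda}{n\sqrt s}. \tag{10}
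$$

Let $\epsilon_i^\pm(s)=\pm(\hat\xi_{i,s}-\xi_i)+C_0\omega e_i(s)$. When $K=2$, the constant $C_0$ is chosen to cover the error from using $\hat\nu$ in both indices. When $K>2$ there is no such error. Define
$$
Y_j(l)=\max_{1\le s\le l}\{\epsilon_j^-(s)-\beta(s)+\beta(l)\}.
$$

Suppose $s_{i,n}>k$ for an integer $k\ge1$, and $s_{j,n}\le l\le n$ for some $j\ne i$. Just before pull $k+1$ of arm $i$, its index was at least that of arm $j$, which had at most $l$ pulls. Since $f_j$ is decreasing, this implies
$$
\epsilon_i^+(k)+Y_j(l)\ \ge\ \xi_j+b_j(l)-\xi_i-b_i(k)\ =\ [b_i(n_i)-b_i(k)]+[b_j(l)-b_j(n_j)]. \tag{11}
$$

**Lemma 2.** For large $a$, $1\le l\le n$ and $x\ge0$,
$$
\mathbb P(Y_j(l)\ge x)\le Ce^{-clx^2}+C\lambda^{-8}(1+nx^2)^{-8},
$$
with $c$ independent of $a$. Suppose further that $l\to\infty$ through integers, $\lambda\to\infty$, $\omega\to0$, and the instances converge within the support. Then $\sqrt l\,Y_j(l)$ and $\sqrt l\,\epsilon_j^+(l)$ each converge in law to $\mathcal N(0,w_j)$.

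*Proof.* By (9), the terms with $s>l/2$ contribute $Ce^{-clx^2}$. For $t=l/2,l/4,\dots$ and $s\in(t/2,t]$, (10) gives $\beta(s)-\beta(l)\ge\beta(t)/4$. For large $a$, (9) gives
$$
\mathbb P\Big(\max_{t/2<s\le t}\epsilon_j^-(s)\ge x+\beta(t)/8\Big)\le C\Big(\frac t{\lambda n}\Big)^8e^{-ctx^2}.
$$
Summing over $t$ proves the tail bound.

For the limit, fix $\varepsilon\in(0,1/2)$ and split the terms of $Y_j(l)$ into three ranges.

- For $s\le l/2$, the last display with $x=0$ shows that all terms are at most $-\beta(l)/8$ with probability tending to one. Here $\sqrt l\,\beta(l)\to\infty$.
- For $l/2<s\le(1-\varepsilon)l$, the noise is uniformly $O_P(l^{-1/2})$, whereas $\sqrt l\,(\beta(s)-\beta(l))\to\infty$ uniformly.
- For $s>(1-\varepsilon)l$, linearizing the estimator and applying Kolmogorov's inequality gives $\sqrt l\max_s|\epsilon_j^-(s)-\epsilon_j^-(l)|=O_P(\sqrt\varepsilon)+o_P(1)$.

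Since $Y_j(l)\ge\epsilon_j^-(l)$ and $\varepsilon$ is arbitrary, $\sqrt l\,(Y_j(l)-\epsilon_j^-(l))\to0$ in probability. The delta method completes the proof. ∎

### B. The Pull Counts of SRSA

**Lemma 3.**

(a) $\mathbb E|s_{i,n}-n_i|^4\le C(n/\lambda)^4$.

(b) Let $A=\max\{1,4\max_i\sup f_i\}$. If $\Delta_i\ge A\omega$, then $(\mathbb Es_{i,n}^2)^{1/2}\le C\Delta_i^{-2}\log(n\Delta_i^2)$.

(c) Let $K=2$ and use (5). Suppose $\lambda\to\infty$, $\omega\to0$, $\nu_n\to\nu$ within the support, and $n_1/n\to p\in[0,1]$. Then $\limsup\lambda S_n(\nu_n)/n\le\gamma_\nu(p)$. If $\min(n_1,n_2)=O(n/\lambda)$, the limit is zero.

*Proof.* (a) Let $d\ge1$ and $z=d\lambda/n$. If $s_{i,n}>n_i+Kd$, then some $j\ne i$ has $s_{j,n}<n_j-d$. Apply (11) with $k=\lfloor n_i+Kd\rfloor$ and $l=n_j-d$.

By (10), the first bracket is at least $cz/\sqrt k$. The second is at least $cz/\sqrt l$ if $l\ge n_j/2$, and at least $c\sqrt{a\log\lambda}/\sqrt l$ otherwise. For large $a$, (9) and Lemma 2 give
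$$
\mathbb P(s_{i,n}>n_i+Kd)\le Ce^{-cz^2}+C\lambda^{-8}.
$$
Only $z\le\lambda$ can occur, so integration bounds the fourth moment of $(s_{i,n}-n_i)^+$. The deviations sum to zero, so the negative parts are bounded as well.

(b) Put $y=n\Delta_i^2\ge\lambda^2$ and $k=\lceil C_1\Delta_i^{-2}\log y\rceil$. We may assume $k<n$. For large $C_1$, we have $\beta(k)\le\Delta_i/4$, so $b_i(k)\le\Delta_i/2$.

Apply (11) with $j=*$ and $l=n$. Its right side is at least $\Delta_i/2$, so (9) and Lemma 2 give $\mathbb P(s_{i,n}>k)\le Cy^{-8}$. Hence $(\mathbb Es_{i,n}^2)^{1/2}\le k+Cny^{-4}$, which suffices.

(c) Fix $z>0$, and put $k=\lfloor n_1+zn/\lambda\rfloor$ and $l=n-k$. The event $\{s_{1,n}>k\}$ is empty if $l<1$. Otherwise it implies (11) with $(i,j)=(1,2)$. Passing to subsequences leaves two cases.

First suppose $\min(n_1,n_2)=O(n/\lambda)$. If $n_1$ is the smaller, then $n_1/k$ is bounded away from one. If $n_2$ is the smaller, the same holds for $l/n_2$. By (10), the right side of (11) is at least $c_z\sqrt{\log\lambda/\min(k,l)}$. By (9) and Lemma 2, $\mathbb P(s_{1,n}>k)\to0$.

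Now suppose $\lambda\min(n_1,n_2)/n\to\infty$. Then $k\sim n_1$ and $l\sim n_2$. The right side of (11) is at least
$$
\omega\big[F_{\nu_n}(k/n)-F_{\nu_n}(n_1/n)\big]=\frac{z+o(1)}{\gamma_\nu(p)}\sqrt{\frac{w_1}{n_1}+\frac{w_2}{n_2}}.
$$
The two terms on the left of (11) are independent. Lemma 2 therefore gives $\limsup\mathbb P(s_{1,n}>k)\le\mathbb P(\gamma_\nu(p)N>z)$, with $N$ standard normal.

Exchanging the arms bounds the other tail. In both cases, (a) lets us integrate the tail bounds to bound the second moment of $\lambda(s_{1,n}-n_1)/n$. ∎

### C. Order Bounds for SRSA

Put $x=\Delta/\omega$. For $x\ge A$, Lemma 3(b) gives $(\mathbb E(n-s_{*,n})^2)^{1/2}\le Cn(\lambda x)^{-3/2}$. This quantity bounds $S_n$. Combining it with Lemma 3(a) and (2), we obtain for all instances in the support
$$
\tilde R_n\le Cn(1+x)^{-3/2},\qquad S_n\le C\frac n\lambda(1+x)^{-3/2}. \tag{12}
$$
As $\Delta$ has a bounded density, $\tilde{\mathcal B}_n\le Cn\omega$ and $\|S_n\|_r\le C\sqrt n\,\omega^{-\theta}$.

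Take $\phi_i\equiv1$ and $\omega=cB/n$, and use (3). This proves Theorem 2(a) for $B\ge C'\sqrt n$, where $C'$ is large enough that $\lambda\ge e$. Part (c) for SRSA follows from Lemma 3(b), (2) and (3), because $\omega\to0$.

### D. The Exact Constant

Let $\Sigma^\delta$ be (4) with $g_\nu+\delta$ in place of $g_\nu$. Use (5) and
$$
\omega=\frac{B_n}{(1+\delta)n\Sigma^\delta},
$$
so that $\lambda\to\infty$ and $\omega\to0$. Fix $\nu\in T$ with $q(\nu)>0$, and fix $x\in\mathbb R$. Obtain $\nu_n$ from $\nu$ by adding $\omega x$ to $\xi_1$. The definition of $n_1,n_2$ reads
$$
x=F_{\nu_n}(n_1/n)+\big(\beta(n_2)-\beta(n_1)\big)/\omega .
$$
The right side is increasing in $n_1$, and $\beta(s)/\omega\to0$ uniformly over $s\ge n/\lambda$. There are two cases, apart from two values of $x$.

- If $F_\nu(0)<x<F_\nu(1)$, then $n_1/n\to p=F_\nu^{-1}(x)$. Lemma 3 gives $\tilde R_n/n\to g_\nu(p)$ and $\limsup\lambda S_n/n\le\gamma_\nu(p)$.
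- If $x\notin[F_\nu(0),F_\nu(1)]$, then eventually $\min(n_1,n_2)<n/\lambda$. Both limits are zero, by Lemma 3 and because $g_\nu(0)=g_\nu(1)=0$.

Change variables to $(\nu,x)\in T\times\mathbb R$, with Jacobian $\omega$. The bounds (12) dominate the integrands, and points with $q(\nu)=0$ contribute nothing in the limit. Substituting $dx=(\kappa_\nu/\gamma_\nu)\,dp$ gives
$$
\limsup\frac{\tilde{\mathcal B}_n}{n\omega}\le\int_Tq\int_0^1\frac{g_\nu\kappa_\nu}{\gamma_\nu}\le\Sigma^\delta .
$$
By (3), $\mathcal B_n\le B_n$ for large $n$. For $r<\infty$, the same substitution gives
$$
\limsup\frac{(\lambda/n)^r\|S_n\|_r^r}{\omega}\le\int_Tq\int_0^1\gamma_\nu^{r-1}\kappa_\nu=\Sigma^\delta .
$$
For $r=\infty$, we have $\gamma\equiv1$. Apply Lemma 3(c) to maximizers of $S_n$, along subsequences on which the instance and $n_1/n$ converge. It gives $\limsup\lambda\|S_n\|_\infty/n\le1$.

In all cases,
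$$
\|S_n\|_r\le(1+o(1))(1+\delta)^\theta\,\Sigma^\delta\sqrt n\,(n/B_n)^\theta .
$$
Since $\Sigma^\delta\to\Sigma_r$ as $\delta\to0$, Theorem 2(b) follows.

### E. Bounds for Elimination

Let $I$ be the surviving arm, let $\tau=n-s_{I,n}\le KM$, and put $\bar e_s=\max_i|\hat\xi_{i,s}-\xi_i|$.

If $\Delta_I\ge x>0$, then the best true SR among the active arms drops by at least $x/K$ at some stage $s$. This requires $2\bar e_s\ge x/K+\sqrt{a\log(M/s)/s}$. For large $a$, (9) gives
$$
\mathbb P(\Delta_I\ge x)\le C\sum_s(s/M)^8e^{-csx^2}\le C(1+Mx^2)^{-8}.
$$
Put $y=M\Delta^2$. Since $\Delta_I$ is either zero or at least $\Delta$,
$$
\mathbb P(I\ne *)\le C(1+y)^{-8},\qquad \mathbb E\Delta_I\le CM^{-1/2}(1+y)^{-7}.
$$

For $y\ge2$, let $s$ be the least power of two above $C_1\Delta^{-2}\log y$, with $C_1$ large. If $s\le M$, the threshold at stage $s$ is at most $\Delta/2$. Elimination then ends by that stage unless $I\ne *$ or $\bar e_s\ge\Delta/4$, and these events have probability at most $Cy^{-8}$. Hence $(\mathbb E\tau^2)^{1/2}\le C\Delta^{-2}\log y$. This also holds if $s>M$, since $\tau\le KM$.

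Using (2) with $j=I$, and $n/\sqrt M\le M$, we obtain
$$
\tilde R_n\le CM(1+y)^{-3/4},\qquad S_n\le(\mathbb E\tau^2)^{1/2}+n\,\mathbb P(I\ne *)^{1/2}\le Cn(1+y)^{-3/4}.
$$
Integration gives $\tilde{\mathcal B}_n\le C\sqrt M$ and $\|S_n\|_r\le CnM^{-1/(2r)}$.

Choose $M$ as the largest power of two below $\min\{cB^2,n/K\}$. By (3), this proves Theorem 2(a) for $Cn^{1/3}\le B\le C'\sqrt n$. At a fixed instance with $\Delta>0$, we have $n\,\mathbb P(I\ne *)\to0$, so the bound on $\tau$ proves (c). ∎

## Appendix C: Proofs of the Lower Bounds

### A. Proof of Lemma 1

The function $m$ is the expectation of a bounded function of $Kn$ Gaussian rewards, so it is smooth.

Let $Z_i(k)$ be the sum of the scores for $\xi_i$ of the first $k$ rewards of arm $i$. Its increments are i.i.d., with mean zero and variance $1/w_i$. Differentiating the likelihood of the history gives $\partial_im=\mathbb E[p_1Z_i(s_{i,n})]$. The processes $Z_i(s_{i,t})$ are martingales in $t$, and only one of them moves in each round. So the variables $Z_i(s_{i,n})$ are centered and orthogonal, with variances $n\,\mathbb Ep_i/w_i$. The Cauchy–Schwarz inequality gives (7).

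For (8), we use Kingman's inequality [17]. If a random walk $Z$ has centered i.i.d. increments of variance $v$, then $\mathbb E\sup_{k\ge0}(Z(k)-tk)\le v/(2t)$ for every $t>0$. Since $0\le1-p_1\le1$ and the supremum is nonnegative,
$$
\mp\partial_1m=\mathbb E[\pm(1-p_1)Z_1(s_{1,n})]\le t\,\mathbb E[(1-p_1)s_{1,n}]+\mathbb E\sup_{k\ge0}(\pm Z_1(k)-tk)\le tu+\frac1{2tw_1}.
$$
Optimizing over $t$ proves (8). ∎

### B. Proof of Theorem 3(a)

By Assumption 1, after a small perturbation and relabeling, $q$ is positive at an instance with $\mu_1\ne\mu_2$ and $\xi_1=\xi_2>\xi_k$ for all $k\ge3$. Choose a compact coordinate box $U$ around it on which $q$, $|\Lambda_{12}|$ and all $\Delta_k$ with $k\ge3$ are bounded away from zero. Let its $\xi_2$-interval lie in the interior of its $\xi_1$-interval.

By (3), $\tilde{\mathcal B}_n\le2B$ for large $n$. On $U$, (1) gives $g_\nu\ge c(p_1p_2+\sum_{k\ge3}p_k)\ge cp_1(1-p_1)$. Together with (2), this yields
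$$
\int_Uu\le CB,\qquad \int_U\Delta\,\big|m-\mathbb I\{\xi_1>\xi_2\}\big|\le CB/n .
$$

Consider the segments that cross $U$ parallel to the $\xi_1$-axis. If $m\ge1/3$ throughout a segment, or $m\le2/3$ throughout it, then the second integrand has integral at least $c$ along it. So when $B/n$ is small enough, $m$ crosses $[1/3,2/3]$ on at least half of the segments, by measure. Therefore
$$
\int_{\mathcal E}|\partial_1m|\ge c,\qquad \mathcal E=U\cap\{1/3\le m\le2/3\}.
$$
By (6), $\mathcal E$ is covered by $\mathcal E_1=\mathcal E\cap\{u\ge n/9\}$ and $\mathcal E_2=\mathcal E\cap\{S_n\ge n/3\}$. One of these carries at least half of the integral. Also, (7) gives $|\partial_1m|\le CS_n/\sqrt n\le C\sqrt n$.

**Case 1: $\mathcal E_1$ carries half.** Its volume is at most $CB/n$. Hölder's inequality gives $\|S_n\|_r\ge c\sqrt n\,(n/B)^\theta$. The bound $|\partial_1m|\le C\sqrt n$ also forces $B\ge c\sqrt n$. The two branches of $\Psi_{n,r}$ are comparable on $[c\sqrt n,\sqrt n]$, so the claim follows.

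**Case 2: $\mathcal E_2$ carries half.** By (8) and Cauchy–Schwarz, $c\le\int_{\mathcal E_2}\sqrt u\le\sqrt{CB|\mathcal E_2|}$. We also have $c\le\sqrt n\,|\mathcal E_2|$. Hence $|\mathcal E_2|\ge c/\min(B,\sqrt n)$, and
$$
\|S_n\|_r\ge cn\min(B,\sqrt n)^{-1/r}\ge c\Psi_{n,r}(B).\qquad∎
$$

### C. Proof of Theorem 3(b)

It suffices to consider subsequences along which $\|S_n\|_r\le C\sqrt n\,(n/B_n)^\theta$. By (3), $\tilde{\mathcal B}_n\le(1+o(1))B_n$. By (2), the mean allocation $m_n$ tends to $\mathbb I\{\xi_1>\xi_2\}$ in prior probability.

**Step 1: A test field.** Let $\chi(\nu,p)$ be smooth and compactly supported in the open set
$$
O=\{(\nu,p):q(\nu)>0,\ 0<p<1,\ g_\nu(p)>0\},
$$
with $0\le\chi\le q\,g_\nu^\theta$. On its support, $g_\nu(p)\ge\delta$ for some $\delta>0$. Define
$$
(a_1,a_2)=\frac{\chi}{\kappa_\nu}\Big(\frac{w_1}p,\,-\frac{w_2}{1-p}\Big),\qquad \Phi_i(\nu,p)=\int_0^pa_i(\nu,x)\,dx .
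$$
Then $pa_1^2/w_1+(1-p)a_2^2/w_2=\chi^2$ and $a_1-a_2=\chi\kappa_\nu$. Put
$$
J_n=\int\sum_{i=1}^2a_i(\nu,m_n(\nu))\,\partial_im_n(\nu)\,d\nu .
$$

**Step 2: The limit of $J_n$.** The function $\nu\mapsto\Phi_i(\nu,m_n(\nu))$ is smooth and compactly supported, so its derivative in $\xi_i$ integrates to zero. The chain rule, bounded convergence and $\Phi_i(\nu,0)=0$ give
$$
J_n=-\int\sum_i(\partial_i\Phi_i)(\nu,m_n(\nu))\,d\nu\ \longrightarrow\ -\int_{\xi_1>\xi_2}\sum_i(\partial_i\Phi_i)(\nu,1)\,d\nu .
$$
Integrating the $i$th term in $\xi_i$, we find
$$
\lim J_n=\int_T(\Phi_1-\Phi_2)(\nu,1)\,d\nu=\int_T\int_0^1\chi\kappa_\nu\,dp\,d\nu . \tag{13}
$$

**Step 3: An upper bound on $J_n$.** By (7) and Hölder's inequality,
$$
J_n\le\frac1{\sqrt n}\int S_n\,\chi(\nu,m_n)\,d\nu\le\frac{\|S_n\|_r}{\sqrt n}\,Q_n^\theta,\qquad
Q_n=\int q\,g_\nu(m_n)\,\mathbb I\{g_\nu(m_n)\ge\delta\}\,d\nu . \tag{14}
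$$
Fix a small $\varepsilon>0$. Where $S_n\le\varepsilon n$ and $g_\nu(m_n)\ge\delta$, the Lipschitz property gives
$$
\mathbb E_\nu g_\nu(p_1)\ge(1-C\varepsilon/\delta)\,g_\nu(m_n).
$$
For $r<\infty$, Markov's inequality bounds the prior mass of $\{S_n>\varepsilon n\}$ by
$$
C_\varepsilon(B_n/n)(\sqrt n/B_n)^r=o(B_n/n).
$$
For $r=\infty$ this mass is eventually zero. Thus $Q_n\le(1-C\varepsilon/\delta)^{-1}\tilde{\mathcal B}_n/n+o(B_n/n)$. As $\varepsilon$ is arbitrary, $Q_n\le(1+o(1))B_n/n$.

**Step 4: Conclusion.** Equations (13) and (14) give
$$
\liminf\frac{\|S_n\|_r}{\sqrt n\,(n/B_n)^\theta}\ge\int_T\int_0^1\chi\kappa_\nu\,dp\,d\nu .
$$
The function $q\,g_\nu^\theta$ is positive and continuous on $O$, so it is the pointwise limit there of admissible functions $\chi$. On $T\times(0,1)$, $g_\nu$ vanishes only on the null set $\{\mu_1=\mu_2\}$. By dominated convergence, the right side tends to $\Sigma_r$. ∎

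### D. Proof of Corollary 1

(a) By (3), $|R_n|\le Cn$, so dominated convergence gives $\mathcal B_n=o(n)$. For any small $\varepsilon>0$, Theorem 3(a) with $B=\varepsilon n$ gives $\|S_n\|_2^2\ge cn/\varepsilon$ for large $n$.

(b) Apply Theorem 2(a) and (c) with $r=\infty$ and $B/n\to0$ sufficiently slowly.

(c) On the box $U$, (1) and (3) give $u=o(n)$ uniformly. By (2), $m\to0$ at a fixed point of $U$ with $\xi_1<\xi_2$, and $m\to1$ at one with $\xi_1>\xi_2$. By continuity, for each large $n$ some point of $U$ has $m=1/2$. There, (6) gives variance $(1/4-o(1))n^2$. A variable in $[0,n]$ has variance at most $n^2/4$. ∎

## Appendix D: Proof of Proposition 1

Probabilities here include the draw of $\nu$ from the prior. We first show $\mathbb E[n-s_{*,n}]\le C\sqrt n$.

Let $\nu'$ be the posterior sample in round $t$. Given the history, $\nu$ and $\nu'$ are i.i.d., the symmetry used in [18]. Hence $*$ and $\pi(t)$ are conditionally i.i.d., and
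$$
\mathbb P(\pi(t)\ne *)\le2\sum_{i\ne j}\mathbb P\big(\pi(t)=i,\ *=j,\ s_{i,t-1}\le s_{j,t-1}\big).
$$
Fix $i\ne j$, and count the rounds in which the event on the right occurs. At most one has $s_{i,t-1}=0$. Group the others by the power of two $s\le n$ with $s\le s_{i,t-1}<2s$. Put
$$
G=\xi_j-\xi_i,\qquad \hat G_s=\hat\xi_{j,s}-\hat\xi_{i,s},\qquad x_s=n^{1/4}s^{-3/4},
$$
and let $G'$ be the value of $G$ under $\nu'$. In these rounds $\hat G_s$ has already been observed, and $G'\le0\le G$.

**Case 1: $|\hat G_s|\le x_s$.** By (9) and the bounded density of $G$, this has probability at most $Cx_s$. The group contains at most $s$ rounds, so it contributes at most $C(ns)^{1/4}$.

**Case 2: $|\hat G_s|>x_s$.** Then $|\hat G_s-G|\ge x_s+|G|$, or the same holds with $G'$. Once $\hat G_s$ is observed, these two events have the same probability given the history. By (9), their total probability in one round is at most
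$$
C\int_0^\infty e^{-cs(x_s+x)^2}dx\le Cs^{-1/2}e^{-c\sqrt{n/s}}\le C\sqrt s/n .
$$
Over $n$ rounds, they contribute at most $C\sqrt s$.

Summing over the powers of two gives $\mathbb E[n-s_{*,n}]\le C\sqrt n$. By (2) and (3), $\mathcal B_n\le C\sqrt n$.

For $2\le r<\infty$, we have $S_n(\nu)^r\le n^{r-1}\mathbb E_\nu[n-s_{*,n}]$, so $\|S_n\|_r\le Cn^{1-1/(2r)}$. For $r=\infty$ this bound is trivial. Theorem 3(a) with $B=C\sqrt n$ supplies the matching lower bound. ∎
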